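# NEAREST POLYNOMIALS WITH NONNEGATIVE COEFFICIENTS AND THE PROJECTION STEPS OF SPLIT EXTRAGRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Wang and Guo tested a split extragradient algorithm on a set of polynomials with nonnegative coefficients. This set is not closed in $L^2[0,1]$, and we ask when projections onto it exist. For Denjoy–Carleman classes defined by nondecreasing quotients $\mu_n\ge n$, we prove that every function of the class outside the closure has a nearest polynomial if and only if the class is quasianalytic. We bound the number of terms of this polynomial and show that a bound of the same form, with other constants, is attained. For a polynomial with rational coefficients, the projection can be computed exactly. In two or more variables, by contrast, some real polynomial of degree at most eight has no nearest polynomial with nonnegative coefficients. In nine or more variables, it is undecidable whether the projection of a rational polynomial onto the closure is zero.

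**Keywords.** Metric projection; Nonnegative coefficients; Split equilibrium problem; Extragradient algorithm; Quasianalytic class.

**2020 Mathematics Subject Classification.** 41A29, 47J25, 26E10, 65K15.

## 1. Introduction

Consider a convex subset $C$ of a real Hilbert space $H$. For $g\in H$, we write $P_Cg$ for the point of $C$ nearest to $g$, if there is one. For $T:C\to H$ and $f:C\times C\to\mathbb R$, put

$$Fix(T)=\{x\in C:Tx=x\},\qquad EP(f)=\{x\in C:f(x,y)\ge0,\ \forall y\in C\}.$$

A split equilibrium problem consists of two bifunctions $f_i$ on sets $C_i\subset H_i$ and a bounded linear operator $A:H_1\to H_2$. Its solutions are the points $x\in EP(f_1)$ with $Ax\in EP(f_2)$.

In 2019, Wang, Zhang, Wang and Guo [1] adapted the extragradient method of Tran, Muu and Nguyen [2] to this problem. With

$$\Pi_{i,n}(u,v)=\operatorname{argmin}\{\lambda_nf_i(u,y)+\tfrac12\|y-v\|^2:y\in C_i\},$$

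their first algorithm reads

$$\begin{cases}
u_n=P_{C_2}Ax_n,\quad y_n=\Pi_{2,n}(u_n,u_n),\quad \tilde y_n=\Pi_{2,n}(y_n,u_n),\\
v_n=P_{C_1}\big(x_n-\gamma A^*(Ax_n-\tilde y_n)\big),\\
z_n=\Pi_{1,n}(v_n,v_n),\quad w_n=\Pi_{1,n}(z_n,v_n),\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)P_{C_1}T\big(\beta_nx_n+(1-\beta_n)w_n\big),
\end{cases}\tag{1.1}$$

where $\gamma,\lambda_n>0$ and $\alpha_n,\beta_n\in(0,1)$. Their convergence theorems assume that the sets are closed.

In [1, Example 4.1], however, $C_1\subset L^2[0,1]$ consists of the polynomials with nonnegative coefficients and constant term at most $10$, and the required projections are said to be explicitly computable. This set is not closed, since its closure contains $e^t-1$. A minimizing sequence for the distance to $C_1$ may therefore have unbounded degree and converge to an infinite series. This raises the following question.

**Question.** Which functions have a nearest polynomial with nonnegative coefficients, how many terms does it have, and can it be computed exactly?

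Approximation by such polynomials was studied by Toland [3] in 1996 and by Nussbaum and Walsh [4] in 1998, in connection with spectral theory. In 2020, Qiu and Wang [5] described the $L^2$ closure of the cone and the optimality conditions for the projection onto it. They found the projections of power functions and of certain indicator functions on $[-1,1]$, which turn out to be polynomials. They also identified the determination of the exponents in the projection as the main difficulty for general data. This is the closest earlier work known to us.

In 2024, Brown and Grabovsky [6] derived optimality conditions for related extremal problems over completely monotone functions. In a different setting, Polyanskiy and Wu [7] had used zero counting to obtain logarithmic bounds on the number of atoms of maximum likelihood mixtures.

In this paper, we answer the question for whole classes of data.

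- In one variable, and among the classes defined in Section 2, nearest polynomials exist for all data outside the closure exactly when the class is quasianalytic (Theorem 3.5). Theorems 3.3 and 3.4 estimate the largest possible number of terms from both sides. In a fixed analytic class, this number is of order $\log(1/\delta)$ for data at relative distance at least $\delta$ from the set.
- In one variable, projections of polynomials exist, and they are exactly computable for rational data (Theorem 3.8). In particular, all steps of (1.1) exist in the example of [1].
- In two or more variables, existence can fail for a real polynomial (Theorem 3.9). In nine or more variables, no algorithm decides whether the projection of a rational polynomial is zero (Theorem 3.10).

The upper estimate adapts Bang's method [8], as presented by Nazarov, Sodin and Volberg [9]. The counterexample comes from a polynomial whose negative moments decay at a fractional rate, which finitely many Taylor remainders cannot compensate.

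## 2. Preliminaries

Fix $b\in(0,\infty]$. Let $K_d\subset L^2([0,1]^d)$ be the set of polynomials in $d$ variables with nonnegative coefficients and constant term at most $b$. We write $K=K_1$. The set in [1] corresponds to $b=10$, and the full cone to $b=\infty$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and $P$ denotes the metric projection onto $\overline{K_d}$. Thus $p=Pg$ is characterized by

$$p\in\overline{K_d},\qquad\langle p-g,y-p\rangle\ge0,\quad\forall y\in K_d.\tag{2.1}$$

A function $g$ has a nearest point in $K_d$ if and only if $Pg\in K_d$.

The following description is contained in [5, Theorem 1.1] when $b=\infty$.

**Lemma 2.1.** *The set $\overline K$ consists of the functions $p\in L^2[0,1]$ of the form $p(t)=\sum_{k\ge0}a_kt^k$ on $[0,1)$, with all $a_k\ge0$ and $a_0\le b$.*

*Proof.* Every $y\in K$ is nonnegative and nondecreasing on $[0,1]$. Hence $|y(z)|\le y(|z|)\le\|y\|(1-|z|)^{-1/2}$ for complex $|z|<1$. By Montel's theorem, every $L^2$ limit of elements of $K$ has the stated form. Conversely, the partial sums of such a series converge in $L^2$ by dominated convergence. □

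For $p\in\overline K$, let $S(p)=\{k\ge1:a_k>0\}$, and let $N(p)$ be its cardinality. Then $p\in K$ if and only if $N(p)<\infty$.

**Lemma 2.2.** (i) *Let $p\in\overline K$ and $u\in L^2[0,1]$ satisfy $\langle u,y-p\rangle\ge0$ for all $y\in\overline K$. Then $\langle u,p\rangle\le0$, and $\langle u,t^k\rangle=0$ for $k\in S(p)$.*

(ii) *In $d$ variables, let $p=\sum_{\kappa\ne0}a_\kappa t^\kappa$ have nonnegative summable coefficients. Suppose that $r\in L^2$ satisfies $\langle r,t^\kappa\rangle\ge0$ for every multi-index $\kappa$, with equality whenever $a_\kappa>0$. Then $P(\theta(p-r))=\theta p$ for every $\theta>0$.*

*Proof.* For (i), take $y=0$ and $y=p\pm a_kt^k$. In (ii), we have $\theta p\in\overline{K_d}$, $\langle r,p\rangle=0$ and $\langle r,y\rangle\ge0$ on $K_d$. So (2.1) holds. □

The next fact is a classical property of Chebyshev systems.

**Lemma 2.3.** *Let $r$ be continuous on $(0,1)$, and let $u\in L^2[0,1]$ satisfy $\operatorname{sgn}u=\operatorname{sgn}r$ almost everywhere. If $u$ is orthogonal to $N$ distinct monomials, then $r$ has at least $N$ zeros in $(0,1)$.*

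*Proof.* Otherwise $r$ has finitely many zeros and changes sign at $m<N$ points. Some nonzero combination $v$ of $m+1$ of the given monomials vanishes at these points. By Descartes' rule of signs, they are simple zeros of $v$, and $v$ has no other positive zeros. Thus $uv$ has a constant nonzero sign almost everywhere, contrary to $\langle u,v\rangle=0$. □

**Lemma 2.4.** *Let $Q$ be a polynomial of degree at most $m$ in each of $d$ variables. There is a polynomial $u_Q$, of degree at most $m$ in each variable, such that*

$$\langle u_Q,t^\kappa\rangle=\frac{Q(\kappa)}{\prod_{i=1}^d(\kappa_i+1)(\kappa_i+2)\cdots(\kappa_i+m+1)}$$

*for every multi-index $\kappa$. If $Q$ has rational coefficients, so does $u_Q$, and they can be computed from $Q$.*

*Proof.* Expand the right side in partial fractions, one variable at a time, and use $\langle t^\alpha,t^\kappa\rangle=\prod_i(\kappa_i+\alpha_i+1)^{-1}$. □

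Throughout the paper, $(\mu_n)_{n\ge1}$ is a nondecreasing sequence with $\mu_n\ge n$. Put $M_0=1$ and $M_n=\mu_1\cdots\mu_n$. The associated Denjoy–Carleman class is the Banach space

$$X_\mu=\Big\{g\in C^\infty[0,1]:\ \|g\|_\mu=\sup_{n\ge0}\frac{\|g^{(n)}\|_\infty}{M_n}<\infty\Big\}.$$

It is called *quasianalytic* if $\sum_n1/\mu_n=\infty$. Every real analytic function on $[0,1]$ belongs to the quasianalytic class given by $\mu_n=Ln$ for some $L\ge1$. For $0\ne g\in X_\mu$, we define the relative distance

$$\delta(g)=\operatorname{dist}(g,K)/\|g\|_\mu\in[0,1],$$

where the distance is taken in $L^2$.

## 3. Main results

The derivatives of $Pg-g$ have no a priori upper bounds near $t=1$. They do have lower bounds, because all derivatives of $Pg$ are nonnegative. We first show that lower bounds suffice for counting zeros. The proof combines the idea of Bang's zero estimate [9, Theorem A] with the one-sided propagation in [9, Section 5.2].

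**Lemma 3.1.** *Let $r\in C^\infty[0,1)$ satisfy $r^{(n)}\ge-M_n$ for all $n\ge0$. Suppose that $r$ has at least $N$ distinct zeros, and that $q\ge0$ is an integer with $\sum_{n=q+2}^N1/\mu_n\ge2e$. Then*

$$r\ge-e^{-q}M_1\quad\text{and}\quad r'\ge-e^{1-q}M_2\quad\text{on }[0,1).$$

*Proof.* Rolle's theorem gives $0\le\sigma_0\le\dots\le\sigma_{N-1}<1$ with $r^{(n)}(\sigma_n)=0$. For $0\le n\le N-1$, define

$$U_n(x)=\begin{cases}0,&0\le x<1-\sigma_n,\\ |r^{(n)}(1-x)|,&1-\sigma_n\le x\le1,\\ \max\{0,-r^{(n)}(x-1)\},&1<x<2.\end{cases}$$

For $t\le\sigma_n$, we have

$$-M_n\le r^{(n)}(t)=-\int_t^{\sigma_n}r^{(n+1)}\le M_{n+1}.\tag{3.1}$$

Consequently, $U_n\le M_{n+1}$ on $[0,2)$. Moreover,

$$U_n(x)\le\int_0^xU_{n+1}(y)\,dy,\qquad0\le n\le N-2.\tag{3.2}$$

For $x\le1$, this follows from the identity in (3.1) and $\sigma_n\le\sigma_{n+1}$. For $x=1+t$, it follows from the case $x=1$ and

$$-r^{(n)}(t)\le|r^{(n)}(0)|+\int_0^t\max\{0,-r^{(n+1)}\}.$$

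Set $\tau_N=0$ and $\tau_{i-1}=\tau_i+1/(e\mu_i)$ for $i=N,\dots,q+2$. By hypothesis, $\tau_{q+1}\ge2$. Define

$$B(x)=e^{1-i}\exp\big(e\mu_i(x-\tau_i)\big),\qquad x\in[\tau_i,\tau_{i-1}].$$

This function is continuous and increases from $e^{1-N}$ to $e^{-q}$. We prove by downward induction on $n\le N-1$ that

$$U_n(x)\le e^nM_{n+1}B(x),\qquad0\le x<2.\tag{3.3}$$

The inequality is immediate if $B(x)\ge e^{-n}$, which always holds for $n=N-1$. If $B(x)<e^{-n}$, then $[0,x]$ meets only intervals $[\tau_i,\tau_{i-1}]$ with $i\ge n+2$. Hence $B'\ge e\mu_{n+2}B$ almost everywhere on $[0,x]$. By (3.2) and the induction hypothesis,

$$U_n(x)\le e^nM_{n+1}\int_0^xe\mu_{n+2}B\le e^nM_{n+1}B(x).$$

This proves (3.3). The lemma follows by taking $n=0,1$ and $1\le x<2$. □

**Lemma 3.2.** *Let $X_\mu$ be quasianalytic, $g\in X_\mu$ and $p\in\overline K$. Suppose that $u\in L^2[0,1]$ satisfies $\operatorname{sgn}u=\operatorname{sgn}(p-g)$ almost everywhere and is orthogonal to infinitely many monomials. Then $p=g$.*

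*Proof.* The function $r=(p-g)/(1+\|g\|_\mu)$ satisfies $r^{(n)}\ge-M_n$. By Lemma 2.3, it has infinitely many zeros. Since $\sum1/\mu_n=\infty$, Lemma 3.1 applies for every $q$, and so $r\ge0$. Thus $u$ is nonnegative and orthogonal to a monomial. It follows that $u=0$, and hence $r=0$. □

We now estimate the number of terms of the projection. Empty sums are zero.

**Theorem 3.3.** *Let $g\in X_\mu\setminus\overline K$ and $q=\lceil\log(9M_2/\delta(g)^2)\rceil$. Then*

$$\sum_{n=q+2}^{N(Pg)}\frac1{\mu_n}\le2e.\tag{3.4}$$

*Proof.* Put $p=Pg$ and $r=(p-g)/\|g\|_\mu$. Then $\|r\|=\delta(g)$ and $r^{(n)}\ge-M_n$ on $[0,1)$.

Suppose that (3.4) fails. Choose a finite $N\le N(p)$ with $\sum_{n=q+2}^N1/\mu_n>2e$. By Lemmas 2.2(i) and 2.3, $r$ has at least $N$ zeros. With $\varepsilon=e^{1-q}M_2$, Lemma 3.1 gives $r\ge-\varepsilon$ and $r'\ge-\varepsilon$.

Fix $k\in S(p)$. Both $r(t)+\varepsilon t$ and $t^k$ are nondecreasing. Chebyshev's integral inequality and $\langle r,t^k\rangle=0$ yield

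$$\int_0^1(r+\varepsilon t)\,dt\le(k+1)\int_0^1(r+\varepsilon t)t^k\,dt\le\varepsilon.$$

Since $|r|\le r+2\varepsilon$, we obtain $\int_0^1|r|\le3\varepsilon$. Finally, $\langle r,p\rangle\le0$ and $\|g\|_\infty\le\|g\|_\mu$. Therefore

$$\delta(g)^2=\frac{\langle r,p-g\rangle}{\|g\|_\mu}\le\int_0^1|r|\le3\varepsilon<9M_2e^{-q}\le\delta(g)^2,$$

which is impossible. □

The next theorem shows that (3.4) has the correct form in every class $X_\mu$.

**Theorem 3.4.** *Let $q\ge1$ be an integer and let $N\in\{1,2,\dots,\infty\}$ satisfy $\sum_{n=q+1}^N1/\mu_n\le1/64$. Then there is a nonzero $g\in X_\mu$ with*

$$N(Pg)=N\quad\text{and}\quad\delta(g)\ge\tfrac14e^{-64q}.$$

*Proof.* We first construct a nonnegative function that vanishes to order $2N$ at $t=1$. We use a variant of the usual convolution construction; see [10, Section 1.3]. For $j\ge1$, put

$$\nu_j=\max\{\mu_j,64q\},\qquad\omega_j=\tfrac14\nu_{\lceil j/2\rceil},$$

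and let $\Lambda_n=\prod_{j=1}^n2\omega_j$ for $n\ge0$. The hypothesis and the inequality $\mu_j\ge j$ give

$$\sum_{j=1}^{2N}\frac1{\omega_j}=8\sum_{j=1}^N\frac1{\nu_j}\le\frac14,\qquad\prod_{j=1}^n\nu_j\le\frac{(64q)^{64q}}{(64q)!}M_n\le e^{64q}M_n.\tag{3.5}$$

Take independent exponential random variables $\xi_j$ with means $1/\omega_j$. Let $\phi_j$ be the distribution function of $\sum_{i=j}^{2N}\xi_i$ on $[0,\infty)$. If $N$ is finite, set $\phi_{2N+1}=1$. For $j\le2N$,

$$\phi_j(y)=\int_0^y\omega_je^{-\omega_j(y-z)}\phi_{j+1}(z)\,dz.$$

Hence these functions are smooth, $\phi_j(0)=0$, and $\phi_j'=\omega_j(\phi_{j+1}-\phi_j)$. By induction, $\phi_1^{(n)}$ is a linear combination of the $\phi_j$ with $j\le n+1$, and the absolute values of its coefficients sum to at most $\Lambda_n$. Thus $h(t)=\phi_1(1-t)$ satisfies

$$h\ge0,\qquad\|h^{(n)}\|_\infty\le\Lambda_n\quad(n\ge0),\qquad h^{(n)}(1)=0\quad(n<2N).$$

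By (3.5), $\|h\|_\mu\le e^{64q}$. Markov's inequality gives $h\ge1/2$ on $[0,1/2]$, so $\|h\|\ge8^{-1/2}$.

Next, let $Eu=(tu)'$. From $(Eu)^{(n)}=tu^{(n+1)}+(n+1)u^{(n)}$, we obtain by induction

$$\|(E^ih)^{(n)}\|_\infty\le(n+i+1)^i\Lambda_{n+i}.$$

For $j\ge i$, we have $2\omega_{j+i}\le\nu_j/2$. Hence $\Lambda_{n+i}\le c_i2^{-n}M_n$, with $c_i$ independent of $n$. It follows that $E^ih\in X_\mu$ for every $i$. Since $(E^ih)(1)=0$ for $i<2N$, integration by parts gives

$$\langle E^ih,t^k\rangle=(-k)^i\langle h,t^k\rangle,\qquad1\le i\le2N,\ k\ge0.\tag{3.6}$$

Set $h_0=h$. For $i\le N$, successively choose integers $1\le k_1<k_2<\cdots$ so large that the functions $h_i=(I+E/k_i)^2h_{i-1}$ satisfy $\|h_i-h_{i-1}\|_\mu\le2^{-i}/20$. By (3.6),

$$\langle h_i,t^k\rangle=\langle h,t^k\rangle\prod_{j=1}^i\Big(1-\frac k{k_j}\Big)^2.$$

Let $r=h_N$, understood as a limit in $X_\mu$ when $N=\infty$. All moments $\langle r,t^k\rangle$ are nonnegative, and they vanish at every $k=k_i$.

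Finally, choose $a_i>0$ with $\|a_it^{k_i}\|_\mu\le2^{-i}/20$, and put $p=\sum_{i=1}^Na_it^{k_i}$ and $g=p-r$. Lemma 2.2(ii) gives $Pg=p$, and

$$\delta(g)=\frac{\|r\|}{\|g\|_\mu}\ge\frac{8^{-1/2}-1/20}{e^{64q}+1/10}\ge\frac14e^{-64q}.\qquad\square$$

**Theorem 3.5.** *Every $g\in X_\mu\setminus\overline K$ has a nearest point in $K$ if and only if $X_\mu$ is quasianalytic.*

*Proof.* If $\sum1/\mu_n=\infty$, then (3.4) forces $N(Pg)<\infty$. If the series converges, apply Theorem 3.4 with $N=\infty$ and $q$ sufficiently large. □

The restriction $g\notin\overline K$ is necessary, since no point of $\overline K\setminus K$ has a nearest point in $K$.

**Corollary 3.6.** *Every real analytic function on $[0,1]$ outside $\overline K$ has a nearest point in $K$. If $\mu_n=Ln$ with $L\ge1$, then there are $c,c'>0$, depending only on $L$, such that*

$$c\log\frac1\delta\le\sup\{N(Pg):0\ne g\in X_\mu,\ \delta(g)\ge\delta\}\le c'\log\frac1\delta$$

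*for all sufficiently small $\delta>0$.*

*Proof.* Comparing the sum in (3.4) with an integral gives $N(Pg)+1\le e^{2eL}(q+2)$. For the lower estimate, take $N=q=\lfloor\frac1{64}\log\frac1{4\delta}\rfloor$ in Theorem 3.4. □

The same phenomenon occurs for equilibria and for nonself mappings, without any monotonicity assumption.

**Corollary 3.7.** *Let $X_\mu$ be quasianalytic. Suppose that $T:\overline K\to X_\mu$ and $F:\overline K\to L^2[0,1]$ satisfy $\operatorname{sgn}Fx=\operatorname{sgn}(x-Tx)$ almost everywhere, for every $x\in\overline K$. Define $f(x,y)=\langle Fx,y-x\rangle$ on $\overline K\times\overline K$. Then*

$$EP(f)\subset Fix(T)\cup K.$$

*In particular, $Fix(PT)\subset Fix(T)\cup K$.*

*Proof.* If $x\in EP(f)\setminus K$, then $Fx$ is orthogonal to infinitely many monomials by Lemma 2.2(i). Lemma 3.2 gives $x=Tx$. For the last assertion, take $F=I-T$ and use (2.1). □

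For polynomial data, a classical Rolle count is enough. We allow additional half-space constraints, since these occur in the hybrid method [1, Algorithm 3.5].

**Theorem 3.8.** (i) *Let $g,g_1,\dots,g_s$ be polynomials in one variable of degree at most $m$, where $s\ge0$. Suppose that $D=\{y:\langle y,g_i\rangle\le c_i,\ 1\le i\le s\}$ meets $\overline K$. Then $p=P_{\overline K\cap D}\,g$ belongs to $K$, and $N(p)\le m+1$.*

(ii) *Suppose that $b$ is rational or infinite. For every polynomial $g$ in one variable with rational coefficients, $Pg$ has rational coefficients, and an algorithm computes it in finitely many steps.*

*Proof.* (i) Let $V$ be the linear span of $\{t^k:k\in S(p)\}$. If $v\in V$ is orthogonal to all $g_i$, then $p\pm\varepsilon v\in\overline K\cap D$ for small $\varepsilon$. Hence $\langle p-g,v\rangle=0$. By linear algebra, there are real numbers $\theta_i$ such that $r=p-g-\sum_i\theta_ig_i$ is orthogonal to $V$.

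If $S(p)\subset\{1,\dots,m\}$, the assertion holds. Otherwise $r^{(m+1)}=p^{(m+1)}>0$ on $(0,1)$. Then $r$ has at most $m+1$ zeros there, and Lemma 2.3 gives $N(p)\le m+1$.

(ii) For $n=0,1,\dots$, compute the point $p_n$ nearest to $g$ among the elements of $K$ of degree at most $n$. This is a strictly convex quadratic program with rational data. Its solution is rational and can be found by enumerating the active constraints. By (2.1), $p_n=Pg$ if and only if

$$\langle p_n-g,t^k\rangle\ge0\quad\text{for all integers }k>n.$$

The left side is a rational function of $k$ with rational coefficients. Its sign is constant beyond a computable bound on the roots of its numerator, so this condition is decidable. By (i), it holds for some $n$. □

We now show that existence for polynomial data holds only in dimension one.

**Theorem 3.9.** *For every $d\ge2$, there is a real polynomial $g$ of total degree at most $8$ such that no positive multiple of $g$ has a nearest point in $K_d$.*

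*Proof.* First let $d=2$. For $\kappa=(j,l)$, put

$$m_\kappa(y)=(j+1)(l+1)\langle y,t^\kappa\rangle.$$

This is the integral of $y$ against a probability measure. We shall use the beta integral

$$\int_0^1(1-s)^6s^k\,ds=\frac{6!}{(k+1)\cdots(k+7)}.\tag{3.7}$$

*Step 1. A polynomial whose negative moments have fractional order.* By Lemma 2.4, there is a polynomial $r_0$, of degree at most $4$ in each variable, with

$$m_\kappa(r_0)=\frac{(j-l)\big(64(j-l)^3-l^2\big)}{\prod_{i=2}^5(j+i)(l+i)}.$$

This number is negative exactly on

$$\Sigma=\{(j,l):0<4(j-l)<l^{2/3}\}.$$

On $\Sigma$, we have $l\ge9$, $10\le j<2l$, and

$$m_\kappa(r_0)\ge-l^{-16/3}.\tag{3.8}$$

At $\kappa_n=(27n^3+n^2,27n^3)$, the numerator equals $-665n^8$. Therefore

$$\lim_{n\to\infty}n^{16}m_{\kappa_n}(r_0)=-665/27^8<0.\tag{3.9}$$

The rest of the proof uses the fact that $5<16/3<6$.

*Step 2. Nonnegative Taylor remainders.* Write $u=1-t_1$ and $v=1-t_2$. For $\kappa\in\Sigma$, let $\pi_\kappa$ be the Taylor polynomial of $t^\kappa$ at $(1,1)$ of total degree $5$, and let $\rho_\kappa=t^\kappa-\pi_\kappa$. The $21$ coefficients of $\pi_\kappa$ in powers of $u,v$ have absolute value at most $(2l)^5$. In particular,

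$$\|\rho_\kappa\|_\infty\le1+21(2l)^5.\tag{3.10}$$

With $\psi(\theta)=(1-\theta u)^j(1-\theta v)^l$, Taylor's formula gives

$$\rho_\kappa=\frac1{5!}\int_0^1(1-\theta)^5\psi^{(6)}(\theta)\,d\theta.$$

Every term in the Leibniz expansion of $\psi^{(6)}$ is nonnegative, and their sum is at most $(ju+lv)^6$. Since $j-5\ge j/2$, the term in which all derivatives fall on the first factor is at least $(ju/2)^6t^\kappa$. Thus

$$\frac{(ju/2)^6}{6!}\,t^\kappa\le\rho_\kappa\le\frac{(ju+lv)^6}{6!}\quad\text{on }[0,1]^2.\tag{3.11}$$

Divide $\Sigma$ into the finite sets $\Sigma_n=\{\kappa\in\Sigma:2^n\le l<2^{n+1}\}$, $n\ge3$. For $\kappa=(j,l)$ and $\kappa'=(j',l')$ in the same $\Sigma_n$, (3.7) and (3.11) give

$$m_\kappa(\rho_{\kappa'})\ge\frac{(j'/2)^6(j+1)(l+1)}{(j+j'+1)\cdots(j+j'+7)\,(l+l'+1)}\ge2^{-38}.\tag{3.12}$$

Indeed, the numerator is at least $2^{8n-6}$, and each of the eight factors in the denominator is at most $2^{n+4}$.

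*Step 3. A complementarity problem.* Put $\eta_n=2^{39-16n/3}$ and

$$\Delta_n=\Big\{c\in[0,\infty)^{\Sigma_n}:\sum_{\kappa\in\Sigma_n}c_\kappa\le\eta_n\Big\},\qquad\Delta=\prod_{n\ge3}\Delta_n.$$

The set $\Delta$ is convex and compact in the product topology, and

$$\sum_n2^{5n}\eta_n<\infty.\tag{3.13}$$

By (3.10) and (3.13), the series

$$R(c)=r_0+\sum_{\kappa\in\Sigma}c_\kappa\rho_\kappa$$

converges in the supremum norm, uniformly for $c\in\Delta$. Hence each $W_\kappa(c)=m_\kappa(R(c))$ is continuous on $\Delta$.

We apply the standard fixed point argument for variational inequalities; compare [11]. Map $c\in\Delta$ to the point whose $n$th block is the Euclidean projection of $(c_\kappa-W_\kappa(c))_{\kappa\in\Sigma_n}$ onto $\Delta_n$. This map is continuous, so the Schauder–Tychonoff theorem provides a fixed point $c$. For every $n$, it satisfies

$$\sum_{\kappa\in\Sigma_n}W_\kappa(c)(y_\kappa-c_\kappa)\ge0,\qquad\forall y\in\Delta_n.\tag{3.14}$$

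Suppose that $\sum_{\kappa\in\Sigma_n}c_\kappa=\eta_n$ for some $n$. Since all remainders are nonnegative, (3.8) and (3.12) give

$$W_\kappa(c)\ge-2^{-16n/3}+2^{-38}\eta_n>0,\qquad\kappa\in\Sigma_n.$$

This contradicts (3.14) with $y=0$. Hence the sum constraint is inactive in every block. Varying one coordinate at a time in (3.14), we obtain

$$m_\kappa(R(c))\ge0,\qquad c_\kappa m_\kappa(R(c))=0,\qquad\kappa\in\Sigma.\tag{3.15}$$

For $\kappa\notin\Sigma$, we also have $m_\kappa(R(c))\ge m_\kappa(r_0)\ge0$.

*Step 4. The projection has infinitely many terms.* Define

$$p=\sum_{\kappa\in\Sigma}c_\kappa t^\kappa,\qquad g=\sum_{\kappa\in\Sigma}c_\kappa\pi_\kappa-r_0.$$

By (3.13), the coefficients of $p$ are summable, and $\sum c_\kappa\pi_\kappa$ converges in the space of polynomials of degree at most $5$. Thus $g$ is a polynomial of total degree at most $8$, and $p-g=R(c)$. Lemma 2.2(ii) gives $P(\theta g)=\theta p$ for all $\theta>0$.

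Suppose that only finitely many $c_\kappa$ are nonzero. By (3.11), there is a constant $c'$ with $0\le R(c)-r_0\le c'(u^6+v^6)$. Then (3.7) gives

$$m_{\kappa_n}(R(c)-r_0)=O(n^{-18}).$$

Together with (3.9), this implies $m_{\kappa_n}(R(c))<0$ for large $n$, contrary to (3.15). So $p$ is not a polynomial.

For $d>2$, regard the same functions as constant in the remaining variables. Their moments are multiplied by positive factors, and Lemma 2.2(ii) still applies. □

For the next result, we use Matiyasevich's nine unknowns theorem, proved in [12]. It states that no algorithm decides whether a polynomial with integer coefficients in nine variables has a zero in nonnegative integers.

**Theorem 3.10.** *Let $d\ge9$. No algorithm decides, for an arbitrary polynomial $g$ in $d$ variables with rational coefficients, whether $Pg=0$.*

*Proof.* Given an integer polynomial $G$ in nine variables, regard it as a polynomial in $d$ variables. Compute $g=u_Q$ from Lemma 2.4 with $Q=1-G^2$. By (2.1), $Pg=0$ if and only if $\langle g,t^\kappa\rangle\le0$ for every $\kappa$. This means that $G(\kappa)^2\ge1$ for every $\kappa$, that is, $G$ has no zero in nonnegative integers. □

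We return to the algorithm.

**Corollary 3.11.** *In (1.1), let $H_1=L^2([0,1]^d)$, $C_1=K_d$, $x_0\in K_d$ and $f_1(x,y)=\langle Fx,y-x\rangle$. Suppose that $F$, $T$ and $A^*$ take polynomial values, and that the subproblems in $H_2$ are solvable.*

(i) *If $d=1$, then all steps of (1.1) exist.*

(ii) *If $d\ge2$, then $z_0$ may fail to exist, even when $F$ is constant, $T=I$ and the split problem has a solution in $K_d$.*

*Proof.* We have $\Pi_{1,n}(u,v)=P_{C_1}(v-\lambda_nFu)$. Thus every subproblem in $H_1$ is the projection of a polynomial, and (i) follows from Theorem 3.8 by induction.

For (ii), write the polynomial of Theorem 3.9 as $g=g_+-g_-$, where $g_\pm$ have nonnegative coefficients. Choose $\theta>0$ so that $x_0=\theta g_+\in K_d$. Take $F\equiv\theta g_-/\lambda_0$, $A=0$, $C_2=H_2=\mathbb R$ and $f_2=0$. Then $0$ solves the split problem and $v_0=x_0$. However, $z_0$ would be a point of $K_d$ nearest to $\theta g$. □

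**Remark 3.12.** In [1, Example 4.1], we have $F=T=I$, and $A^*$ takes constant functions as values. So Corollary 3.11(i) applies. The ambient space is printed there as $L^1[0,1]$; we read it as $L^2[0,1]$, as the definition of $C_1$ and the Hilbert space setting require.

**Remark 3.13.** The polynomial in Theorem 3.9 is obtained from a fixed point theorem. We do not know whether such a polynomial can have rational coefficients.

## 4. Numerical examples

Both examples use exact arithmetic.

**Example 4.1.** We compute the first projection onto $C_1$ in the experiment of [1], starting from $x_0(t)=t$. The data are $\lambda_0=\gamma=1/3$, $f_2(x,y)=\langle x,y-x\rangle$, and

$$Ax=\Big(\int_0^1x\Big)\big(1,\tfrac12,\tfrac14,\dots\big),\qquad C_2=\{y\in\ell^2:y_1=0,\ y_i\ge0,\ \|y\|\le30\}.$$

We find $u_0=\frac12(0,\frac12,\frac14,\dots)$ and $\tilde y_0=\frac79u_0$. Hence $v_0=P(t-\frac{29}{162})$. Since

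$$\Big\langle1-4t+\frac{10}3t^2,\ t^k\Big\rangle=\frac{(k-1)(k-2)}{3(k+1)(k+2)(k+3)},$$

Lemma 2.2(ii) gives $P(t-c)=(1-4c)t+\frac{10}3ct^2$ for $0\le c\le1/4$. Therefore

$$v_0(t)=\frac{23}{81}\,t+\frac{145}{243}\,t^2.$$

The very first projection already raises the degree.

**Example 4.2.** Let $g(t)=t-c$ with $1/2<c<1$, and let $p=Pg$. Theorem 3.8 gives $N(p)\le2$. The moment $\langle g,t^k\rangle$ is positive exactly when $k>\frac1{1-c}-2$. Hence $p\ne0$, and Lemma 2.2(i) gives $\langle g,p\rangle\ge\|p\|^2>0$. It follows that

$$\deg p>\frac1{1-c}-2.$$

Thus the degree of the data bounds the number of terms of the nearest polynomial, but it does not bound its degree.
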